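# Joint Cache Placement and Multicast Scheduling Within a Constant Factor of Optimal for I.I.D. Requests Correlated Across Contents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that caches contents and multicasts them on demand must trade delay against transmit power and backhaul fetching. The resulting Markov decision process has exponentially many states, and Zhou, Cui and Tao left the joint design of placement and scheduling open. We solve the joint problem up to a universal constant factor. In our model, at most one of $M$ contents is sent per slot, to all users waiting for it. Requests are bounded and i.i.d. over slots, may be arbitrarily correlated across contents and users, and are never dropped. Power is any monotone subadditive function of the set of users served. From the per-content request laws alone, we construct one fixed placement and $O(\log M)$ schedulers, each running in polynomial time per slot. One of them has average cost at most 3000 times the optimum over all causal policies, including those that replace cached contents dynamically. An explicit one-slot expectation identifies this scheduler and determines the optimal cost within the same factor. We also give correlated instances on which every monotone index policy loses a factor $\Omega(M^{1/3})$.

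## I. Introduction

Caching at a base station (BS) saves backhaul traffic, and multicasting serves many requests with one transmission. The two interact. Holding requests back reduces the number of fetches, which changes the value of a cache entry. The cache in turn changes how long requests should be held.

Zhou, Cui and Tao [1] model the scheduling side as an average cost Markov decision process (MDP) with delay, power and fetching costs. For a given placement, they prove switch structures of the optimal policy, following work on symmetric queues [2] and on two queues [3]. Their optimal algorithms take exponential time. Their low-complexity policy uses a separable value function and has no guarantee relative to the optimum. They name the joint design of placement and scheduling as an open problem.

Guarantees are known for neighboring problems. Schedules that ignore the request queues admit constant-factor algorithms [4], [5] and, for bounded costs, an approximation scheme [6]. The benchmark there also ignores the queues. For queue-aware scheduling, [7] derives an index policy from Whittle's relaxation [8] and evaluates it numerically. Against adversarial requests, no online scheduler has a constant ratio without extra speed [9].

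Stochastic aggregation problems admit constant ratios [10], [11], but they place no limit on the number of services per unit time. Queues with rejections have been solved in heavy-traffic limits with a fixed set of classes [12], [13]. For immediate unicast service under independent references, keeping the most popular pages is optimal [14]. None of these works bounds the ratio between an efficient policy and the adaptive optimum of [1].

Such a bound faces two obstacles.

- **Converse:** Relaxations that treat contents separately do not see contention for slots. With the same per-content request laws, the optimal cost can be $1$, $\Theta(\sqrt M)$ or $\Theta(M)$. The middle case has independent contents.
- **Policy design:** Near full load, a large burst must be absorbed by postponing other contents, while a small burst should simply wait. No fixed monotone ranking of the queues does both.

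We address both obstacles for bounded i.i.d. requests with any joint law within a slot. First, requests are rounded to *jobs*, and the placement is obtained from a knapsack problem. Next, the jobs of each slot are priced, and a stack of these prices decides which later jobs are postponed. The same prices then yield a lower bound on the delay of every policy. This gives the constant-factor guarantee of Theorem 1. Theorem 2 shows that monotone index policies, including the low-complexity policy of [1], have no such guarantee under correlation. We have not optimized the constants.

Several tools are borrowed. The rounding rule is the threshold sampling of [15], and memoryless randomized schedules appear in [4] and [1]. The last-come-first-served decomposition of a backlog into busy periods is classical [16]. Our lower bound uses a fluid value function as a test function, in the spirit of [17].

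| Symbol | Meaning |
|---|---|
| $A_m$, $\Lambda$ | requests for content $m$ in a slot; total request rate |
| $Q_m$ | requests pending at the end of a slot |
| $p_m(\cdot)$, $f_m$ | power and fetching costs |
| $\theta_m$, $q_m$ | rounding threshold; job probability |
| $w_j$, $R_j$, $c_j$ | weight, deferral cost and price of job $j$ |
| $\Xi$ | contention cost of one slot |

*Table I: Main notation.*

## II. Network Model

One BS serves $K$ users from a library of $M$ contents. Content $m$ has size $l_m$. A set of contents is *feasible* if its total size is at most the cache capacity.

### A. Physical Layer Model

Delivering content $m$ to a user set $\mathcal S$ takes one slot and costs $p_m(\mathcal S)$. We assume that $p_m(\emptyset)=0$, that $p_m$ is nondecreasing, and that $p_m(\mathcal S\cup\mathcal S')\le p_m(\mathcal S)+p_m(\mathcal S')$. The uniform and nonuniform channels of [1] correspond to

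$$p_m(\mathcal S)=\max_{k\in\mathcal S}p(m,k),\qquad p(m,1)\le\dots\le p(m,K).\tag{1}$$

The assumptions also cover the least power of a multi-antenna transmit covariance that meets the SNR targets of $\mathcal S$, since covariances can be added.

### B. Service Model

In each slot, the BS observes the new requests and then transmits at most one content. A transmission serves every pending request for that content. The content must be cached at the start of the slot or be downloaded during it.

Each download of $m$ costs $f_m\ge0$. The BS may download any contents and may keep any feasible subset of what it holds for the next slot. Cost weights are absorbed into $p_m$ and $f_m$.

### C. Request Model

User $k$ makes $A_{m,k}(t)$ requests for content $m$ in slot $t$. The matrices $\mathbf A(t)$ are i.i.d., with bounded nonnegative integer entries and an otherwise arbitrary law. Put $A_m=\sum_kA_{m,k}$, $\lambda_m=\mathbb E A_m>0$ and $\Lambda=\sum_m\lambda_m$. The queues start empty and follow

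$$Q_m(t)=\big(Q_m(t-1)+A_m(t)\big)\,\mathbf 1(m\text{ is not transmitted in slot }t).$$

Two conventions differ from [1]: the BS may idle, and the request counters are not truncated.

## III. Problem Formulation

The cost of slot $t$ is $\sum_m(Q_m(t-1)+A_m(t))$ plus its power and download costs. A *policy* $\mu$ is any causal, possibly randomized rule for transmissions, downloads and cache updates. Its average cost $\bar g(\mu)$ is the upper limit of its expected cost per slot.

**Problem 1 (Joint Placement and Scheduling).** Find a policy whose cost is close to $\bar g^*=\inf_\mu\bar g(\mu)$.

We write $\langle X\rangle$ for the limit of $T^{-1}\sum_{t<T}\mathbb E X(t)$. For upper bounds it means the upper limit. For lower bounds on a policy of finite cost, it is taken along one sequence of horizons on which all averages involved converge. Let $H_m=\langle Q_m\rangle$ and $H=\sum_mH_m$. The average delay cost is then $\Lambda+H$.

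## IV. Thresholds and Cache Placement

### A. Rounding Requests to Jobs

Fix a content $m$ and a threshold $\theta>0$, and let $z=\min(1,A_m/\theta)$. In each slot, an independent coin creates a *job* with probability $z$. The job has *weight* $\max(A_m,\theta)$, so the expected weight created, given $A_m$, equals $A_m$.

A *cycle* consists of the slots after one job, up to and including the slot of the next. Let $\mathcal S_\theta$ be the set of users that request $m$ during a cycle. Define

$$q_m(\theta)=\mathbb E z,\qquad U_m(\theta)=\frac{\theta\,\mathbb E[z(1-z)]}{q_m(\theta)}\le\theta,\qquad P_m(\theta)=q_m(\theta)\,\mathbb E\,p_m(\mathcal S_\theta).$$

These are the transmission rate, backlog and power cost that result if every job is served at once.

The ratio $\theta/q_m(\theta)$ increases continuously and strictly from $0$ to $\infty$. Let $\vartheta_m$ be its inverse, with $\vartheta_m(0)=0$. The function $P_m$ is continuous and nonincreasing (Appendix A). Define

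$$\phi_m=\vartheta_m(f_m),\qquad \psi_m=\text{the solution of }2\psi=P_m(\psi),$$

with $\psi_m=0$ if $P_m\equiv0$. Put $\Psi=\sum_m\psi_m$ and $\Phi(\mathcal C)=\sum_{m\notin\mathcal C}\phi_m$.

### B. Placement and Thresholds

Let $\Phi^*$ be the minimum of $\Phi$ over feasible sets. Our placement is any feasible $\mathcal C$ with $\Phi(\mathcal C)\le2\Phi^*$. Choosing the uncached set is a minimum knapsack problem, which has a polynomial-time 2-approximation [18].

The scheduler has one parameter $b>0$. The function $\delta(\nu)=1-\sum_mq_m(\vartheta_m(\nu))$ is continuous, nondecreasing and tends to $1$. Hence there is a unique $\nu>0$ with $\nu\,\delta(\nu)=b$. Write $\delta=\delta(\nu)$ and set

$$\theta_m=\max\{\vartheta_m(\nu),\ \psi_m,\ \phi_m\mathbf 1(m\notin\mathcal C)\},\qquad q_m=q_m(\theta_m),\qquad U=\sum_mU_m(\theta_m).$$

Then

$$\sum_mq_m\le1-\delta,\qquad \theta_m\ge\nu q_m.\tag{2}$$

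**Lemma 1 (Per-Content Lower Bounds).** *Every policy $\mu$ of finite cost satisfies $\Psi\le\bar g(\mu)$ and $\Phi^*\le\bar g(\mu)$. For every $b>0$, its backlog $H$ satisfies*

$$U\le2H+b+\Psi+\Phi(\mathcal C).$$

*Proof:* Appendix A.

**Remark 1.** The placement depends neither on the channels nor on the correlation between contents. For Bernoulli requests, $\phi_m=\min(f_m\lambda_m,\sqrt{f_m\lambda_m})$. This replaces the unicast value $f_m\lambda_m$ of a cache entry.

## V. Low Complexity Scheduling Policy

### A. Pricing the Jobs of a Slot

Let $B$ be the set of jobs created in one slot with the thresholds $\theta_m$. It has at most one job per content. A job $j$ of content $m$ has weight $w_j$ and *deferral cost* $R_j=w_j/q_m$. By (2), $R_j\ge\nu$.

Let $\kappa_m\ge\theta_m$ be a median weight of the jobs of content $m$. Lighter jobs are *minor* and heavier jobs are *major*. Jobs of weight $\kappa_m$ are labeled by an independent coin, so that each label occurs with probability $q_m/2$ per slot. Only minor jobs will be deferred.

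For $x,\pi\ge0$, define

$$s(x,\pi)=1-\mathbb E\,\#\{j\in B:\ w_j>x,\ j\text{ is not a minor job with }R_j\le\pi\},\qquad D_\pi(w)=\int_0^w\frac{dx}{s(x,\pi)}.$$

Thus $s(x,\pi)$ is the capacity left by jobs heavier than $x$ when minor jobs costing at most $\pi$ are deferred. It is a step function, at least $\delta$, nondecreasing in both arguments and right-continuous in $\pi$. It depends only on the per-content laws.

Number the jobs of $B$ so that $w_1\le\dots\le w_n$. Starting from $\pi_0=0$, compute

$$\hat\pi_j=\min\{\pi:\ \pi\ge\pi_{j-1}+D_\pi(w_j)\},\qquad c_j=\min(R_j,\hat\pi_j),\qquad\pi_j=\max(\pi_{j-1},c_j).\tag{3}$$

We call $c_j$ the *price* of job $j$, and call $j$ *capped* if $R_j<\hat\pi_j$. The *contention cost* of the slot is

$$\Xi=\sum_jc_j-\max_jc_j,$$

with $\Xi=0$ for empty $B$. One price is omitted because one job can be served immediately.

### B. Price-Stack Algorithm

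The policy $\mu_b$ keeps $\mathcal C$ in the cache permanently. It maintains a pool of jobs and a stack of prices, both initially empty.

**Algorithm 1 (one slot of $\mu_b$).**

1. Let the *floor* $\rho$ be the largest number in the stack, or $0$ if the stack is empty.
2. Create $B$ and price it by (3). Order $B$ by increasing price, breaking ties in a fixed way. Let $j^*$ be the last job.
3. *Defer* every minor job with $R_j\le\rho$, and every capped minor job other than $j^*$. *Admit* the remaining jobs to the pool.
4. If some job is admitted, push the prices of all admitted jobs except the last, in order. Otherwise pop the top entry, if there is one.
5. Remove a heaviest job from the pool, if there is one. Transmit its content $m$, provided a job of $m$ has been created since the last transmission of $m$. Download $m$ for this transmission if $m\notin\mathcal C$.

A deferred job never enters the pool. Its requests stay pending until the next transmission of its content. After each slot, the stack and the pool have the same size.

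**Lemma 2 (Pool and Deferral Costs).** *Under $\mu_b$, the average total weight in the pool is at most $3\,\mathbb E\Xi$. The average per-slot sum of $R_j$ over deferred jobs is at most $\mathbb E\Xi$.*

*Proof:* Appendix B.

**Lemma 3 (Cost of the Policy).** *For every $b>0$,*

$$\bar g(\mu_b)\le G(b):=\Lambda+4\Psi+\Phi(\mathcal C)+9U+24\,\mathbb E\Xi.$$

*Proof:* Appendix C.

## VI. Optimality Within a Constant Factor

### A. Performance Guarantee

The central step is that no policy can avoid the contention cost.

**Lemma 4 (Contention Lower Bound).** *If a policy has average backlog $H$ and $b\ge4H$, then $\mathbb E\Xi\le112H$.*

*Proof:* Appendix D.

**Theorem 1 (Joint Design).** *In the model of Section II, let $\mathcal B=\{2^i\Lambda:\ i=0,1,\dots,\lceil\log_22M\rceil\}$, and let $b$ minimize $G$ over $\mathcal B$. Then*

$$\bar g^*\le\bar g(\mu_b)\le G(b)\le2812\,\bar g^*.$$

*Proof:* Appendix E.

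**Remark 2.** The theorem needs no extra bandwidth or cache space and no condition on the load. It shows that dynamic cache replacement gains at most a constant factor over a fixed placement. The joint law of the contents affects the design only through the choice of $b$.

**Remark 3.** Suppose the placement $\mathcal C$ is prescribed, as in [1]. Then Theorem 1 holds for that $\mathcal C$, with $\bar g^*$ the optimum for that placement. Indeed, (5) in Appendix A gives $\Phi(\mathcal C)\le\bar g(\mu)$ for every policy using it.

### B. Complexity

**Proposition 1.** *Suppose that the power has the form (1) and that the law of each row $(A_{m,k})_k$ is given as a table. Count the solution of a continuous monotone scalar equation as one operation.*

1. *The placement and the parameters of all $\mu_b$, $b\in\mathcal B$, are computable in polynomially many operations.*
2. *Each slot takes polynomially many arithmetic operations and $O(M)$ stack and priority-queue operations. Given the thresholds, this holds for any power function.*
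3. *Let $\chi=\mathbb E(\sum_mA_m)^2/\Lambda^2$. From $\mathrm{poly}(M,\chi)\log(2/\varepsilon)$ samples of $\mathbf A$, one can select $b$ such that $\bar g(\mu_b)\le3000\,\bar g^*$ with probability at least $1-\varepsilon$.*

*Proof:* Appendix F.

## VII. Limits of Separable Methods

In this section there is one user, and power and fetching are free.

**Proposition 2 (Effect of Correlation).** *Let each $A_m$ be Bernoulli with mean $1/M$. Then $\bar g^*=1$ if exactly one content is requested per slot. It is $\Theta(\sqrt M)$ if the contents are independent, and $\Theta(M)$ if all are requested together.*

*Proof:* Appendix G.

Whittle's relaxation has the same value in all three cases. It therefore underestimates the optimum by $\Omega(\sqrt M)$ even for independent contents.

**Definition 1 (Monotone Index Policy).** Fix a total order on pairs $(m,Q)$ in which $(m,Q+1)$ is above $(m,Q)$. In each slot, a monotone index policy either idles or transmits the content whose pair is highest, where $Q$ is the number of its pending requests.

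Longest-queue-first is such a policy. So is the greedy policy, with fixed tie-breaking, for any value function $\sum_mV_m(Q_m)$ with nondecreasing terms. Its index is $\mathbb E[V_m(Q+A_m)-V_m(A_m)]$. This includes the low-complexity policy of [1] for every choice of base policy.

**Theorem 2 (Index Policies).** *There are instances with $M\to\infty$, with requests i.i.d. over slots and correlated across contents, on which every monotone index policy costs $\Omega(M^{1/3})\,\bar g^*$.*

*Proof:* Appendix H.

## VIII. Conclusion

For bounded i.i.d. requests with arbitrary correlation within a slot, a knapsack placement and a price-stack scheduler come within a universal constant of the best causal policy. The optimal cost is determined, to the same accuracy, by $\min_{b\in\mathcal B}G(b)$. The proved constant is large, and reducing it remains open. The analysis does not cover Markov-modulated requests, truncated counters, or transmissions that serve only some of the waiting users.

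## Appendix A: Proof of Lemma 1

*Properties of $P_m$.* Summing over the cycle length expresses $P_m$ as a locally uniformly convergent series of continuous functions. If two thresholds use the same uniform coins, each cycle of the larger threshold is a union of cycles of the smaller. Since $P_m$ is the long-run cost per slot of serving every cycle, subadditivity makes it nonincreasing.

Now fix $\mu$, $m$ and $\theta$, and write $q=q_m(\theta)$. Create jobs with coins hidden from $\mu$. A job is *pending* until the next transmission of $m$. The pending jobs at time $t$ have expected total weight $\mathbb EQ_m(t)$, so

$$\Pr[\text{a job of }m\text{ is pending at the end of slot }t]\le\mathbb EQ_m(t)/\theta.\tag{4}$$

*Power.* Call a cycle *fresh* if the job just before it was created when no earlier job was pending. Job creation is independent of the past, and a cycle is independent of the slots before it. By (4), the fresh cycles have total $p_m$-cost at least $P_m(\theta)(1-H_m/\theta)$ per slot.

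Each transmission serves the requests of an interval of slots. If this interval meets cycles $i$, $i+1$ and $i+2$, then the job ending cycle $i$ was pending when the job ending cycle $i+1$ was created. So cycle $i+2$ is not fresh, and each interval meets at most two fresh cycles.

The cost of a cycle is at most the total cost of the transmissions whose intervals meet it. The end of the horizon adds only a bounded error. Hence the average power cost $\bar p_m$ of content $m$ satisfies $2\bar p_m\ge P_m(\theta)(1-H_m/\theta)$. Taking $\theta=\psi_m$ when $\psi_m>0$ gives $\psi_m\le H_m+\bar p_m$. Summing gives $\Psi\le\bar g(\mu)$.

*Fetching.* Let $\eta_m$ be the average probability that $m$ is uncached at the start of a slot. Count the slots that start with $m$ uncached and no job of $m$ pending, and in which a job of $m$ is created. By (4), they occur at rate at least $q(\eta_m-H_m/\theta)$.

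Each such job requires a download between its creation and its service, and these periods are disjoint. Take $\theta=\phi_m$ when $\phi_m>0$, so that $f_mq=\phi_m$. The average fetching cost $\bar f_m$ then satisfies

$$\eta_m\phi_m\le H_m+\bar f_m.\tag{5}$$

The cache is feasible in every slot, so $\Phi^*\le\sum_m\eta_m\phi_m\le\bar g(\mu)$.

*Backlog.* Let $Y(t)$ be the sum of the values $z$ since the last transmission of $m$, and let $J(t)$ be the amount cleared in slot $t$. Then $Y(t)+J(t)=Y(t-1)+z(t)$ and $Y(t)J(t)=0$. Squaring and summing gives

$$Y(T)^2+\sum_{t\le T}J(t)^2=\sum_{t\le T}\big(2Y(t-1)z(t)+z(t)^2\big).$$

Apply $x^2\ge2x-1$ to $Y(T)$ and to $J(t)$ at each transmission. If $r_m$ is the transmission rate of $m$, we obtain $2q-r_m\le2q\langle Y\rangle+\mathbb Ez^2$. Since $\theta Y\le Q_m$, multiplying by $\theta/q$ yields

$$U_m(\theta)\le2H_m+(\theta/q)(r_m-q).$$

Take $\theta=\vartheta_m(\nu)$ and use $\sum_mr_m\le1$. Then $\sum_mU_m(\vartheta_m(\nu))\le2H+\nu\delta=2H+b$. Whenever $\theta_m\ne\vartheta_m(\nu)$, we have $U_m(\theta_m)\le\theta_m\le\psi_m+\phi_m\mathbf 1(m\notin\mathcal C)$. The bound on $U$ follows. ∎

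## Appendix B: Proof of Lemma 2

Let $N_x(t)$ count the pool jobs heavier than $x$ at the end of slot $t$. The pool weight is $\int_0^\infty N_x\,dx$. If $n$ jobs heavier than $x$ are admitted in slot $t$, then $N_x(t)=(N_x(t-1)+n-1)^+$.

*Phases.* Suppose $n\ge2$, and list these jobs in price order as $j_1,\dots,j_n$. For $0\le i<n$, let $t_i$ be the first slot from $t$ onward at whose end $N_x=N_x(t-1)+i$. Since $N_x$ falls by at most one per slot, $t=t_{n-1}<\dots<t_0$. *Phase $i$* is the interval $(t_i,t_{i-1}]$.

Assign each unit of height of $N_x$ to the slot in which that height was last reached from below. The area assigned to slot $t$ is

$$\sum_{i=1}^{n-1}(t_{i-1}-t)=\sum_{i=1}^{n-1}i\,(t_{i-1}-t_i).$$

We claim that the floor is at least $c_{j_i}$ throughout phase $i$. At the end of slot $t$, the price of $j_i$ is in the stack with at least $n-1-i$ entries above it. Before slot $t_{i-1}$, the count $N_x$ stays positive and at most $n-1-i$ below $N_x(t)$. While it is positive, no job of weight at most $x$ leaves the pool. So the stack size also stays at most $n-1-i$ below its value at time $t$, and the entry survives. This proves the claim.

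During phase $i$, the conditional drift of $N_x$ is therefore at most $-s(x,c_{j_i})$. By optional stopping, the phase is finite and has conditional mean length at most

$$1/s(x,c_{j_i}).\tag{6}$$

*Pool weight.* Integrate over $x$. The expected area assigned to slot $t$, given the history through that slot, is at most

$$\sum_{j\text{ pushed}}\ \sum_{k\preceq j}D_{c_j}(w_k),$$

where $k\preceq j$ ranges over the jobs admitted in that slot no later than $j$ in price order. We show that the inner sum is at most $3c_j$.

If $k$ is not capped, then $\pi_k=c_k\le c_j$ and $D_{c_j}(w_k)\le D_{c_k}(w_k)\le\pi_k-\pi_{k-1}$. These are lengths of disjoint subintervals of $[0,c_j]$, so they sum to at most $c_j$.

If $k$ is capped, it is major, because it was admitted and is not $j^*$. Also $R_k=c_k\le c_j$. Hence every possible minor job of its content has deferral cost at most $c_j$. These capped jobs belong to distinct contents. If the job probabilities of those contents sum to $\tilde q$, then $s(0,c_j)\ge\tilde q/2$, while the weights of the jobs sum to at most $c_j\tilde q$. Their contribution is thus at most $2c_j$.

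The pushed prices sum to at most $\Xi$, which proves the first assertion.

*Deferrals.* In a slot with floor $\rho$, the minor jobs with $R_j\le\rho$ have expected total deferral cost at most $\rho\,s(0,\rho)$. Charge this to the highest stack entry equal to $\rho$.

The entry of job $j$ can be charged only after the entries above it from its own slot have been popped. It is therefore charged only during its phase for $x=0$. By (6), its expected total charge is at most $c_j$.

Every other deferred job is capped, differs from $j^*$, and has $R_j=c_j$. These jobs and the pushed jobs form disjoint subsets of $B\setminus\{j^*\}$. The total charge to a slot thus has mean at most $\mathbb E\Xi$. ∎

## Appendix C: Proof of Lemma 3

*Service costs.* The interval of slots served by a transmission of $m$ always contains a job of $m$. So $m$ is transmitted at rate at most $q_m$, and each cycle meets at most two such intervals.

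By monotonicity and subadditivity, the power cost of $m$ is at most $2P_m(\theta_m)\le4\psi_m$. For $m\notin\mathcal C$, the fetching cost is at most $f_mq_m\le\phi_m$, because $\theta_m\ge\phi_m$.

*Delay.* Fix $m$ and write $q=q_m$, $\kappa=\kappa_m$. Let $y(t)=A_m(t)$ if no job of $m$ is admitted in slot $t$, and $y(t)=0$ otherwise. Then $y\le\kappa$.

Slots without a job contribute $qU_m(\theta_m)\le q\kappa$ to the mean of $y$. Deferred jobs contribute at most $q\kappa/2$. If $\Delta_m$ is the average deferral cost of $m$, then

$$\mathbb E[y(t)\mid\text{past}]\le\tfrac32q\kappa,\qquad\langle y\rangle\le q\,\big(U_m(\theta_m)+\Delta_m\big).$$

Define $Z(0)=0$ and

$$Z(t)=\big(Z(t-1)+y(t)-4\kappa\,\mathbf 1(\text{a major job of }m\text{ is created in slot }t)\big)^+.$$

Every job of $m$ admitted since its last transmission is still in the pool. Major jobs are always admitted and weigh at least $\kappa$. If $W_m$ is the pool weight of content $m$, the sum of $y$ since the last transmission is therefore at most $Z+4W_m$. Hence $Q_m\le Z+5W_m$.

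Consider the potential $Z^2+8\kappa Z$. A major job has probability $q/2$, forces $y=0$, and lowers the potential by at least $8\kappa Z$. In any other slot the potential rises by at most $2Zy+9\kappa y$. Its conditional drift is thus at most

$$-4q\kappa Z+3q\kappa Z+9\kappa\,\mathbb E[y\mid\text{past}].$$

The potential starts at zero and is nonnegative, so $\langle Z\rangle\le9(U_m(\theta_m)+\Delta_m)$. These inequalities hold for every finite horizon, so we may sum over $m$ before taking limits. Lemma 2 then gives $H\le9U+9\,\mathbb E\Xi+15\,\mathbb E\Xi$. ∎

## Appendix D: Proof of Lemma 4

A *profile* is a nonnegative step function $\tau$ on $[0,\infty)$ with bounded support. One may think of $\tau(x)$ as the time needed to clear the jobs heavier than $x$. Write $\tau[w]=\int_0^w\tau$ and $\|\tau\|=\int_0^\infty\tau$. Define

$$d(x)=s(x,0),\qquad h(\pi)=\mathbb E\sum_{j\in B}(\pi-R_j)^+,$$

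$$I(\tau)=\int_0^\infty h\big(\|(\tau-u)^+\|\big)\,du,\qquad\Gamma(\tau)=\tfrac12\int_0^\infty d(x)\,\tau(x)^2\,dx+I(\tau).$$

Below, $\int d\tau^2$ abbreviates $\int_0^\infty d(x)\tau(x)^2dx$, and similarly for other products. The function $h$ is convex and nondecreasing, and it vanishes on $[0,\nu]$.

### Step 1: A profile for one slot

Suppose $B$ has $n\ge2$ jobs, numbered as in (3). Let $\bar\pi$ be the second largest price, counted with multiplicity. Put $c'_j=\min(c_j,\bar\pi)$ and $\pi'_j=\min(\pi_j,\bar\pi)$. Then

$$\sum_jc'_j=\Xi+\bar\pi\le2\Xi.$$

We construct a profile $F$ with

$$\|F\|=\bar\pi,\qquad F[w_j]\ge c'_j,\qquad\int dF^2\le4\Xi,\qquad I(F)\le4\Xi.\tag{7}$$

Let $s_j(x)=\lim_{\pi\uparrow\pi'_j}s(x,\pi)$. Set $F_j(x)=\alpha_j\mathbf 1(x<w_j)/s_j(x)$, with $\alpha_j\ge0$ chosen so that $\|F_j\|=\pi'_j-\pi'_{j-1}$. Let $F=\sum_jF_j$. The function $F_1+\dots+F_j$ has integral $\pi'_j\ge c'_j$ and is supported in $[0,w_j]$. This gives the first two parts of (7).

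If $\alpha_j>0$, then $\pi'_{j-1}=\pi_{j-1}$ and $\pi'_j=c'_j\le\hat\pi_j$. Every $\pi<\pi'_j$ then satisfies $\pi<\pi_{j-1}+D_\pi(w_j)$. Letting $\pi\uparrow\pi'_j$ shows that $\alpha_j\le1$. Consequently $\sum_j\alpha_j\pi'_j\le2\Xi$. Since $d(x)F_j(x)\le\alpha_j$,

$$\int dF^2\le2\sum_j\int dF_j\,(F_1+\dots+F_j)\le2\sum_j\alpha_j\pi'_j\le4\Xi.$$

For the last part, note that minor jobs carry at least half the rate of the jobs with $R_j<\pi$, for every $\pi$ and every content. Hence $h(\pi'_j)\le2\pi'_js_j(0)$.

Let $\beta_j=\alpha_j/s_j(0)$, the maximum of $F_j$. For $u\ge\sum_{k>j}\beta_k$ we have $(F-u)^+\le F_1+\dots+F_j$, and for $u\ge\sum_k\beta_k$ we have $(F-u)^+=0$. Thus

$$I(F)\le\sum_j\beta_jh(\pi'_j)\le2\sum_j\alpha_j\pi'_j\le4\Xi.$$

### Step 2: A test function

Run the given policy, and create jobs with coins hidden from it. Let $\mathcal N$ contain one heaviest pending job of each content that has a pending job. Let $W$ be the total weight of $\mathcal N$. As in Appendix A, $\langle W\rangle\le H$.

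In one slot, $\mathcal N$ changes to $\mathcal N'$ in three stages. First, $B$ is added. Next, for each content with two jobs, a lighter one is deleted. Finally, at most one job is served. A job of $\mathcal N$ with content $m$ meets a new job with probability $q_m$. So the deleted jobs have conditional expected total deferral cost at most $W$.

Put $v_j(\tau)=\min(R_j,\tau[w_j])$ and

$$V(\mathcal N)=\sup_\tau\Big\{\sum_{j\in\mathcal N}v_j(\tau)-\Gamma(\tau)\Big\}.$$

Since $0\le V(\mathcal N)\le\sum_{j\in\mathcal N}R_j$, the function $V$ is bounded.

Fix a profile $\tau$ and let $\tau_1=(\tau-1)^+$. Directly from the definitions,

$$\sum_{j\in\mathcal N}v_j(\tau_1)\ge\sum_{j\in\mathcal N}v_j(\tau)-W,$$

$$\mathbb E\sum_{j\in B}v_j(\tau_1)\ge\int(1-d)\tau_1-h(\|\tau_1\|),$$

$$\Gamma(\tau)-\Gamma(\tau_1)\ge\int d\tau_1+h(\|\tau_1\|).$$

Let $\sigma$ be any profile, possibly depending on $B$, and bound $V(\mathcal N')$ from below using $\tau_1+\sigma$. Deleting job $j$ loses at most $R_j$. Serving a job loses at most $\|\tau_1\|+\|\sigma\|$. Combining these facts with the three inequalities gives

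$$\mathbb E[V(\mathcal N')\mid\text{past}]\ge\sum_{j\in\mathcal N}v_j(\tau)-\Gamma(\tau)-2W+\mathbb E[\gamma\mid\text{past}],\tag{8}$$

where

$$\gamma=\sum_{j\in\mathcal N\cup B}\big(v_j(\tau_1+\sigma)-v_j(\tau_1)\big)-\|\sigma\|-\big(\Gamma(\tau_1+\sigma)-\Gamma(\tau_1)\big).$$

Taking $\sigma=0$ and the supremum over $\tau$ shows that $V$ always has conditional drift at least $-2W$.

### Step 3: Extra drift when the backlog is small

Suppose $W\le b/2=\nu\delta/2$. Let $N(x)$ count the jobs of $\mathcal N$ heavier than $x$, and take $\tau=N/d$. Then $\|\tau\|\le W/\delta\le\nu/2$. So $I(\tau)=0$ and $v_j(\tau)=\tau[w_j]$.

This profile attains $V(\mathcal N)$. Indeed, the objective at any profile $\tilde\tau$ is at most $\int(N\tilde\tau-\frac12d\tilde\tau^2)$, which $\tau$ maximizes.

If $B$ has fewer than two jobs, take $\sigma=0$, so that $\gamma=\Xi=0$. Otherwise take $\sigma=\epsilon F$ with $\epsilon=1/14$. We bound the parts of $\gamma$ in turn.

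*New jobs.* Since $\|\tau_1\|\le\nu/2\le R_j/2$, each $j\in B$ gains at least $\min(R_j/2,\epsilon F[w_j])\ge\epsilon c'_j$. After subtracting $\|\sigma\|=\epsilon\bar\pi$, the total is at least $\epsilon\Xi$.

*Old jobs.* Each $j\in\mathcal N$ gains at least

$$\min\Big(\frac\nu2,\ \sigma[w_j]\Big)\ge\sigma[w_j]-\frac{\sigma[w_j]^2}{2\nu}\ge\sigma[w_j]-\frac{w_j}{2\nu}\int\sigma^2,$$

where the last step is the Cauchy–Schwarz inequality. Since $W/(2\nu)\le\delta/4$ and $d\ge\delta$, the total is at least $\int N\sigma-\frac14\int d\sigma^2$.

*The penalty $\Gamma$.* Since $d(x)\tau_1(x)\le N(x)$, its quadratic part rises by at most $\int N\sigma+\frac12\int d\sigma^2$. For the other part,

$$\|(\tau_1+\sigma-u)^+\|\le\nu/2+\epsilon\,\|(F-u/\epsilon)^+\|.$$

Because every $R_j\ge\nu$ and $h$ is convex with $h(0)=0$, we have $h(\nu/2+\epsilon a)\le\frac12h(2\epsilon a)\le\epsilon h(a)$ for $a\ge0$. Integrating over $u$ gives $I(\tau_1+\sigma)\le\epsilon^2I(F)$.

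The two terms $\int N\sigma$ cancel. By (7),

$$\gamma\ge\epsilon\Xi-\tfrac34\epsilon^2\int dF^2-\epsilon^2I(F)\ge(\epsilon-7\epsilon^2)\,\Xi=\Xi/28.$$

### Step 4: Averaging

The set $B$ is independent of the past. By (8), the conditional drift of $V$ is therefore at least

$$-2W+\mathbf 1(W\le b/2)\,\mathbb E\Xi/28.$$

The average drift is zero, since $V$ is bounded. By Markov's inequality, the event $W\le b/2$ has average probability at least $1-2H/b\ge1/2$. Hence $\mathbb E\Xi/56\le2H$. ∎

## Appendix E: Proof of Theorem 1

The first inequality holds by definition, and the second is Lemma 3. For the third, take any policy of finite cost $g$. Let $H$ be the smaller of its average backlog and that of round robin, which is $\Lambda(M-1)/2$. Then $H\le g$ and $4H\le2M\Lambda$.

Let $b$ be the smallest element of $\mathcal B$ with $b\ge4H$. Then $b\le\max(\Lambda,8H)\le8g$. Lemma 1 gives $\Psi\le g$ and $\Phi(\mathcal C)\le2g$. Applying Lemmas 1 and 4 to the policy whose backlog is $H$ gives $U\le13g$ and $\mathbb E\Xi\le112g$. Thus

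$$G(b)\le(1+4+2+9\cdot13+24\cdot112)\,g=2812\,g.$$

Taking the infimum over policies finishes the proof. ∎

## Appendix F: Proof of Proposition 1

Let $E_k$ be the event that some user numbered at least $k$ requests $m$ in a slot, and put $p(m,0)=0$. Under (1),

$$P_m(\theta)=q_m(\theta)\sum_k\big(p(m,k)-p(m,k-1)\big)\frac{\Pr[E_k]}{\Pr[E_k]+\mathbb E[z\,\mathbf 1(E_k^c)]}.$$

So $\phi_m$, $\psi_m$, $\vartheta_m(\nu)$ and $\nu$ are roots of explicit monotone equations. The function $s$ has polynomially many breakpoints, and (3) is evaluated by scanning them. Storing a running maximum with each stack entry gives the floor. This proves parts 1 and 2.

For part 3, we have $\lambda_m\ge\theta q_m(\theta)=\nu q_m(\theta)^2$ at $\theta=\vartheta_m(\nu)$. Summing gives $\Lambda\ge\nu(1-\delta)^2/M$. Since $\Lambda\le b=\nu\delta\le4M\Lambda$, it follows that $\delta\ge1/(4M)$ and $\nu\le16M^2\Lambda$. Hence

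$$\sum_m\theta_m\le\nu+\Psi+\Phi(\mathcal C)\le16M^2G(b).$$

By (3), every price is at most $\sum_jw_j/\delta$. So $\Xi\le4M^2\sum_m(A_m+\theta_m)$, and $\mathbb E\Xi^2=O(M^8\chi)\,G(b)^2$.

By Chebyshev's inequality and the median of means, the stated number of samples estimates every $G(b)$, $b\in\mathcal B$, within $1\%$ with probability at least $1-\varepsilon$. Select the smallest estimate. The claim follows from $2812\cdot1.01/0.99<3000$. ∎

## Appendix G: Proof of Proposition 2

Here $\Lambda=1$. With one request per slot, immediate service costs $1$.

If all contents are requested together, round robin costs $O(M)$. With probability bounded away from zero, a burst has occurred in the last $\lfloor M/2\rfloor$ slots. At least $M/2$ queues are then nonempty under any policy.

For independent contents and $b\in\mathcal B$, all thresholds equal the number $\theta\in(1,3)$ with $b=M\theta(\theta-1)$. Then

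$$q_m=\frac1{M\theta},\qquad\delta=\frac b{M\theta^2},\qquad U=\frac b\theta,\qquad R_j=\nu=M\theta^2.$$

For $\pi<\nu$ we have $D_\pi(\theta)=\theta/\delta$. So (3) gives

$$M/b\le\min(\nu,\theta/\delta)\le c_j\le j\theta/\delta\le27jM/b.$$

The number of jobs has bounded second moment and is at least two with probability bounded away from zero. Thus $G(b)=\Theta(b+M/b)$, and Theorem 1 gives $\bar g^*=\Theta(\sqrt M)$. ∎

## Appendix H: Proof of Theorem 2

Let $k$ be a large even integer and $M=k^2+k^3$. There are $k^2$ contents of type I. In each slot, with probability $1-1/k$, one of them, chosen uniformly, receives a batch of $k$ requests.

There are $n=k^3$ contents of type II, independent of type I. With probability $1/(4k^2)$, a *small burst* gives one request to each of $k$ uniformly chosen type II contents. With probability $k^{-5}$, a *large burst* gives one request to all of them. Otherwise they receive none.

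*The optimum is $O(k)$.* Apply Lemma 3 with the $b$ for which $\nu=k^2$. Every nonzero arrival creates a job, so $U=0$. Also $\delta\ge1/(2k)$ and $\Lambda\le k$.

Type II jobs have weight one and are priced first, and $\Xi$ is at most the sum of their prices. In a small burst, $c_j\le j/\delta$, so $\Xi\le2k^3$. For $\pi\ge2k^3$, all minor type I jobs have $R_j\le\pi$, so $s(x,\pi)\ge1/3$. In a large burst, induction then gives $\pi_j\le2k^3+3j$ for the type II jobs, so $\Xi\le5k^6$. Hence $\mathbb E\Xi\le6k$ and $\bar g^*=O(k)$.

*Index policies cost $\Omega(k^2)$.* We may assume that the policy costs at most $k^2$. Split type II into an upper and a lower half by the rank of $(m,1)$. Call a type I content $m$ *low* if $(m,k)$ is below $(m',1)$ for every upper $m'$. If $m$ is not low, then $(m,k)$ is above $(m',1)$ for every lower $m'$.

**Case 1: At most $200k$ contents are low.** Let $L$ count the lower contents with exactly one pending request, and let $\Delta L$ be its change in a slot.

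A lower content with one request can be transmitted only if no batch arrives at a type I content that is not low. That has probability at most $201/k$. New type II requests reduce $L$ by at most $1/k$ in expectation. So $\mathbb E[\Delta L\mid\text{past}]\ge-202/k$.

By Markov's inequality, at most $n/8$ type II queues are nonempty with average probability at least $1/2$. A large burst then gives $\Delta L\ge n/4-1\ge n/5$. Hence $\langle(\Delta L)^2\rangle\ge k/50$. Since $L$ is bounded,

$$0=2\langle L\,\Delta L\rangle+\langle(\Delta L)^2\rangle\ge-\frac{404}k\langle L\rangle+\frac k{50}.$$

Thus $\langle L\rangle=\Omega(k^2)$.

**Case 2: More than $200k$ contents are low.** Consider a window of $2\ell$ slots, where $\ell=\lfloor k^2/100\rfloor$, and the following events.

1. The first half contains a small burst that includes at least $k/2$ upper contents.
2. At most $k/8$ slots of the window lack a type I batch.
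3. At least $k$ batches arrive at low contents in the second half.

By symmetry, event 1 has probability at least $1-(1-1/(8k^2))^\ell\ge10^{-3}$. It is independent of the other two. Event 2 has probability at least $0.84$ by Markov's inequality. Event 3 has probability tending to one, since the count is binomial with mean at least $(2-o(1))k$. So all three hold with probability at least $1/2000$.

Let $N$ be the number of nonempty type I queues at the end of the window. Let $X$ count the batches in the window that arrive at a nonempty queue. Assume the three events hold.

If all upper contents of that burst are served by the end of the window, at most $2\ell-k/2$ slots serve type I. At least $2\ell-k/8$ batches arrive, so $N+X\ge3k/8$.

Otherwise, an upper content is pending throughout the second half. No low content holding only one batch is transmitted during that half. Each batch in event 3 therefore arrives at a nonempty queue, is joined by a later batch, or is still waiting alone at the end. So $N+2X\ge k$.

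In both cases $N+2X\ge3k/8$, and hence $\mathbb E[N+2X]\ge3k/16000$. Each nonempty type I queue receives a batch with probability at most $k^{-2}$ per slot. Averaging over the position of the window gives

$$(1+4\ell/k^2)\,\langle N\rangle\ge3k/16000.$$

Every nonempty type I queue holds at least $k$ requests, so the cost is $\Omega(k^2)$.

In both cases the ratio to the optimum is $\Omega(k)=\Omega(M^{1/3})$. ∎
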